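# Multi-Instance Learning with Any Bag Function

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multiple-Instance Learning (MIL), a known function $\psi$ turns the hidden labels of $r$ instances into the observed label of their bag. Sabato and Tishby showed that the sample complexity of MIL is logarithmic in $r$ for every Boolean $\psi$. For some bag functions, including OR, they also reduced MIL efficiently to learning single instances, and they asked whether their assumptions on $\psi$ are necessary. We determine what such reductions can achieve for every Boolean bag function. An efficient reduction exists if and only if $\psi$ is a linear threshold function of polynomial weight. An efficient reduction needs $\Theta(\kappa(\psi)\log|\mathcal H|/\epsilon)$ bags to reach error $\epsilon$ with a finite hypothesis class $\mathcal H$, where $\kappa(\psi)$ is given by an explicit convex program. This holds as soon as $\log|\mathcal H|$ exceeds a poly-logarithmic term. The parameter $\kappa$ equals $r$ for OR and $r^2$ for majority, and it is at least $r/2$ whenever all $r$ instances matter. When the bag labels are arbitrary, the best approximation factor of an efficient reduction is exactly $(W+1)/2$, where $W$ is the threshold weight of $\psi$. For classical MIL this factor is the bag size. The lower bounds are unconditional, and they hold for adaptive, improper learners with an exact optimization oracle.

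## 1. Introduction

Multiple-Instance Learning (MIL) was introduced by Dietterich et al. (1997). An example is a *bag* of $r$ instances. A hypothesis from a class $\mathcal H$ labels the instances, and the learner sees only a known function $\psi$ of these labels. The task is to classify new bags. Classical MIL takes $\psi$ to be the Boolean OR. Other rules, such as bounds on the number of positive instances, were proposed by Weidmann et al. (2003).

When the instances are independent, classical MIL reduces to learning with random noise (Blum and Kalai, 1998). We consider arbitrary distributions over bags. In this setting even axis-parallel rectangles are as hard to learn as DNF formulas (Auer et al., 1998), although efficient algorithms exist for some particular classes (Goel and Klivans, 2019). The general theory rests on the following result.

**Theorem 1 (Sabato and Tishby, 2012)** *Let $\mathcal H$ have VC-dimension $d$. For every Boolean $\psi$, the induced class of bag classifiers has VC-dimension $O(d\log 2r)$. If $\psi$ is OR, then MIL is PAC-learnable in polynomial time from $\tilde O(dr^2/\epsilon^2)$ bags, given an oracle that minimizes error over $\mathcal H$ on single instances. An oracle for one-sided error suffices.*

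The two halves of this theorem are far apart. The statistical half covers every bag function, pays only $\log r$, and extends to arbitrary labels. The computational half requires $\psi$ to be tightly bounded by affine functions of the sum of its inputs, and it pays $r^2$. With noisy labels, its weak learner for OR is guaranteed an advantage when the best error is below $1/(2r^2)$. Sabato and Tishby asked whether the assumptions on the bag function are necessary, and what can be achieved for other bag functions.

In this work we answer the computational question for binary hypotheses. The learner may use an exact weighted empirical risk minimization (ERM) oracle for $\mathcal H$, and has no other access to the class. We call it efficient if it uses polynomially many bags and oracle calls. Two numbers govern the answer: the threshold weight $W(\psi)$, and a new parameter $\kappa(\psi)$.

First, efficient learning is possible exactly when $\psi$ is a linear threshold function of polynomial weight (Corollary 21). It is impossible for the parity of two instances, for the rule "exactly one instance is positive", and for the monotone rule $(z_1\wedge z_2)\vee(z_3\wedge z_4)$.

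Second, efficiency multiplies the sample complexity by $\kappa(\psi)$. For finite classes our upper and lower bounds match up to a universal constant. For VC classes they match up to one logarithmic factor (Theorem 10 and Corollary 20). Since $\kappa(\psi)\ge r/2$ whenever $\psi$ depends on all its inputs, the logarithmic dependence on $r$ in Theorem 1 cannot be attained efficiently for any such bag function.

Third, with arbitrary labels an efficient learner can come within a factor $(W(\psi)+1)/2$ of the best error in the class, and no smaller factor is possible (Theorems 11 and 22). Table 1 lists some values.

| Bag function | Sample factor $\kappa$ | Approximation factor $(W+1)/2$ |
|---|---|---|
| OR, AND | $r$ | $r$ |
| At least $k$ of $r$ | $\Theta(k(r-k+1))$ | $\max\{k,r-k+1\}$ |
| Majority, $r$ odd | $r^2$ | $(r+1)/2$ |
| Comparison of two $r/2$-bit numbers | $2^{\Theta(r)}$ | $2^{\Theta(r)}$ |
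| Any non-threshold function | $\infty$ | $\infty$ |

Table 1: The cost of learning bags through a single-instance oracle.

Several ingredients of the upper bounds are known. Agnostic learning of a class implies PAC-learning of low-weight threshold functions of its members (Kearns et al., 1994; see Feldman, 2010). This is essentially the "if" direction of our first result. Our agnostic algorithm applies the booster of Kalai and Kanade (2009). Our realizable algorithm follows the confidence-rated boosting of Schapire and Singer (1999), and uses the optimal booster of Larsen and Ritzert (2022).

Lower bounds against ERM oracles are known for online learning (Hazan and Koren, 2016), multiclass learning (Daskalakis and Golowich, 2024) and robust learning (Montasser, 2026). The closest in form to ours is the sample lower bound of Okoroafor (2026) for multicalibration with polynomially many ERM calls. For MIL, Makhija and Saket (2024) prove limits on boosting when the output must classify single instances. Our lower bounds allow any bag classifier.

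The main technical result is Theorem 12. It constructs a small class of decoy hypotheses that hides a random target from the oracle. Whatever the bag labels and the query, some decoy very probably scores at least as well as the target. The size of the class is controlled by the convex program whose dual drives our algorithm, and this is why the bounds match.

Section 2 defines the model and the two parameters, and Section 3 establishes their properties. Section 4 presents the algorithms. Section 5 constructs the decoys, and Section 6 derives the lower bounds. We conclude in Section 7. Two elementary probabilistic lemmas are proved in the appendix.

## 2. Notations and Definitions

We write $[n]=\{1,\dots,n\}$, use $\log$ for the base 2 logarithm, and set $\mathrm{sign}(0)=1$. The constants $c,C>0$ and those hidden by $O(\cdot)$ are universal. The Kullback–Leibler divergence $\mathrm{KL}$ uses natural logarithms. An *atom* of a distribution is a point of positive mass.

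A bag is a tuple $\bar x=(x[1],\dots,x[r])\in\mathcal X^r$. A bag function is a non-constant map $\psi:\{\pm1\}^r\to\{\pm1\}$. A hypothesis $h\in\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ assigns to a bag the *pattern* $h(\bar x)=(h(x[1]),\dots,h(x[r]))$ and the label $\bar h(\bar x)=\psi(h(\bar x))$. For a distribution $D$ over labeled bags, $\ell(F,D)$ is the error probability of a bag classifier $F$, and $\ell^*(\mathcal H,D)=\inf_{h\in\mathcal H}\ell(\bar h,D)$. The error on a sample $S$ is $\ell(F,S)$. We call $D$ *realizable* if some $\bar h$ has error zero.

**Definition 2** *An* ERM oracle *for $\mathcal H$ receives finitely many instances $x_t$ with real weights $w_t$, and returns some $h\in\mathcal H$ that maximizes $\sum_t w_th(x_t)$. An* $(m,Q)$-learner*, where $m,Q\ge1$, receives $m$ independent labeled bags, makes at most $Q$ adaptive oracle calls, and outputs a bag classifier.*

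The learner knows $\psi$ and $\mathcal X$. It may query any instances, and it receives the whole truth table of each returned hypothesis. Its randomness and its computation between calls are unrestricted. It must succeed with every ERM oracle for $\mathcal H$. An ERM oracle meets the requirements of the approximate and one-sided oracles of Sabato and Tishby (2012), so our lower bounds apply to those as well.

**Two parameters of a bag function**

**Definition 3** *The* threshold weight *$W(\psi)$ is the least $W$ for which some affine function $f$ satisfies*
$$1\le\psi(z)f(z)\le W\qquad\text{for all }z\in\{\pm1\}^r .$$
*If $\psi$ is not a linear threshold function then $W(\psi)=\infty$.*

The maximum of $|f|$ on the cube is the sum of the absolute values of its coefficients. Thus $W$ is the usual weight of a threshold representation with margin one.

For $y\in\{\pm1\}$ let $K_y$ be the convex hull of $\psi^{-1}(y)$. The *affinity* of two non-negative measures on the cube is $B(\nu_+,\nu_-)=\sum_z\sqrt{\nu_+(z)\nu_-(z)}$.

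**Definition 4** *Let $B^*$ be the maximum of $B(\nu_+,\nu_-)$ over distributions $\nu_+,\nu_-$ on $\{\pm1\}^r$ such that the mean of $\nu_y$ lies in $K_y$. The* Hellinger index *of $\psi$ is*
$$\kappa(\psi)=\frac1{1-(B^*)^2}\in[1,\infty].$$

The distribution $\nu_y$ need not be supported on $\psi^{-1}(y)$. Only its mean is constrained, in keeping with the fact that the oracle's objective is linear in the instance labels. We write $W$ and $\kappa$ when $\psi$ is clear.

## 3. Properties of the Two Parameters

Each parameter has a dual description. The dual of $\kappa$ will give an algorithm, and the dual of $W$ will give a lower bound.

**Lemma 5** *If $\kappa<\infty$, there are affine functions $A_+,A_-$, positive on the cube, such that for all $z\in\{\pm1\}^r$,*
$$A_+(z)A_-(z)\ge1\qquad\text{and}\qquad A_{\psi(z)}(z)\le e^{-1/(2\kappa)} .$$

**Proof** Let $b=e^{-1/(2\kappa)}$, so that $b>B^*$. For a non-negative measure $\nu$ let $\hat\nu=\sum_z\nu(z)(1,z)\in\mathbb R^{r+1}$, and consider
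$$\mathcal C=\{(\hat\nu_+,\hat\nu_-,t)\mid \nu_+,\nu_-\ge0,\ t\le B(\nu_+,\nu_-)\}.$$
Since $B$ is concave and homogeneous, $\mathcal C$ is a convex cone. It is closed, since the total masses are among its coordinates. It is disjoint from the compact convex set $\{((1,v_+),(1,v_-),b)\mid v_y\in K_y\}$. Hence some linear functional is non-negative on $\mathcal C$ and negative on that set.

The first two blocks of this functional define affine functions $A_+,A_-$. Denote its last coefficient by $-a$. Evaluating it on point masses and on the compact set gives
$$sA_+(z)+s'A_-(z)\ge a\sqrt{ss'}\quad(s,s'\ge0),\qquad \max_{K_+}A_++\max_{K_-}A_-<ab .$$
The first inequality gives $A_\pm\ge0$, and then the second gives $a>0$. Scale so that $a=2$. The first inequality now implies $A_+A_-\ge1$. Finally, multiply $A_+$ and divide $A_-$ by a common constant that makes the two maxima equal. Their common value is the geometric mean of the original maxima, which is less than $b$. ■

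**Lemma 6** *If $W<\infty$, there are distributions $\mu_+,\mu_-$ on the cube, with equal means and at most $r+2$ atoms each, such that for a uniform sign $Y$ and $Z\sim\mu_Y$,*
$$\mathbb P[\psi(Z)\ne Y]=\frac1{W+1}.$$

**Proof** Minimize $\mathbb P[\psi(Z)\neq Y]$ over joint distributions with $\mathbb E[Y]=0$ and $\mathbb E[YZ]=0$. This linear program is feasible and has $r+2$ equality constraints, so it has an optimal solution with at most $r+2$ atoms. Its dual maximizes $\tau$ over affine $f$, subject to $\tau-yf(z)\le\mathbb 1[y\ne\psi(z)]$ for all $y,z$. These constraints say that $\tau\le\psi(z)f(z)\le1-\tau$. For $\tau>0$ they can be met exactly when $(1-\tau)/\tau\ge W$. The optimum is therefore $1/(W+1)$. ■

**Proposition 7** *The following hold.*

1. *If $\psi(z)=+1$ exactly when at least $k$ coordinates are positive, then*
$$\kappa=\Big(\sqrt{k(r-k+1)}+\sqrt{(k-1)(r-k)}\Big)^2,\qquad \frac{W+1}2=\max\{k,r-k+1\}.$$
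2. *For every $\psi$, $\kappa\le W^2$ and $W\le4r\kappa$.*
3. *If $\psi$ depends on all $r$ coordinates, then $\kappa\ge(r+1)/2$.*

**Proof** (1) A uniformly chosen coordinate is positive with probability at least $k/r$ under $\nu_+$, and at most $(k-1)/r$ under $\nu_-$. Passing to this coordinate cannot decrease the affinity, so
$$B^*\le\Big(\sqrt{k(k-1)}+\sqrt{(r-k)(r-k+1)}\Big)\big/r .$$
Distributions on the two constant patterns attain this bound. Hence
$$1-(B^*)^2=\Big(\sqrt{k(r-k+1)}-\sqrt{(k-1)(r-k)}\Big)^2\big/r^2 .$$
The two radicands differ by $r$, which gives the formula for $\kappa$. For $W$, averaging over permutations lets us take $f$ affine in the number $n$ of positive coordinates. Its slope is at least 2, so $2(n-k)+1$ is optimal.

(2) Let $f$ be as in Definition 3. Its expectations under any feasible $\nu_+,\nu_-$ differ by at least 2. Their total variation distance therefore satisfies $\mathrm{TV}\ge1/W$. Since $\mathrm{TV}^2\le1-B^2$, we get $\kappa\le W^2$.

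For the converse, assume $\kappa<\infty$ and let $\sigma$ be the $\ell_\infty$ distance between $K_+$ and $K_-$. The product distributions whose means are a closest pair have $\mathrm{TV}\le r\sigma/2$. Thus $1/\kappa\le1-B^2\le2\mathrm{TV}\le r\sigma$. By separation, there are $v$ with $\|v\|_1=1$ and $\theta\in[-1,1]$ such that $\psi(z)(\langle v,z\rangle-\theta)\ge\sigma/2$ for all $z$. Hence $W\le4/\sigma\le4r\kappa$.

(3) By (2) we may assume that $\psi$ is a threshold function. Negating inputs preserves $\kappa$, so assume that its weights are non-negative. Let $j$ have the smallest weight, and choose $z$ with $\psi(z)=-1$ such that raising $z_j$ changes the value. Let $z'$ be the raised pattern. Fixing the positive coordinates of $z$ leaves an OR of the others. Fixing the negative coordinates of $z'$ leaves an AND of the others. The two arities sum to $r+1$. By Definition 4, passing to a non-constant restriction cannot increase $\kappa$, so the claim follows from (1). ■

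## 4. Learning Algorithms

We use one counting fact. Let $\mathcal H$ have VC-dimension $d\ge1$. Suppose that a classifier is specified by $T$ items, each a hypothesis in $\mathcal H$ or one of two fixed symbols, and that it sees a bag only through the patterns of these hypotheses. By Sauer's lemma, such classifiers label $n\ge d$ bags in at most $(2+(enr/d)^d)^T$ ways. Their VC-dimension is therefore
$$O(dT\log(2rT)). \tag{1}$$

### 4.1 Realizable MIL

Algorithm 1 uses the functions of Lemma 5. Because they are affine, each minimization is a single oracle call.

---

**Algorithm 1**

**Input:** labeled bags $(\bar x_i,y_i)$ with non-negative weights $w_i$ that sum to 1.

1. For $t=1,\dots,T=\lceil3\kappa\rceil$:
   - find $h_t\in\mathcal H$ that minimizes $\sum_iw_iA_{y_i}(h(\bar x_i))$;
   - set $w_i\leftarrow w_iA_{y_i}(h_t(\bar x_i))$ for all $i$.
2. Return the classifier that gives $\bar x$ the label $y$ minimizing $\prod_tA_y(h_t(\bar x))$, with ties resolved to $+1$.

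---

**Lemma 8** *On a realizable sample, the output of Algorithm 1 has error at most $1/4$ under the input weights.*

**Proof** Let $h^*$ realize the sample. Then $A_{y_i}(h^*(\bar x_i))\le e^{-1/(2\kappa)}$ for all $i$. By the choice of $h_t$, each round multiplies the total weight by at most $e^{-1/(2\kappa)}$. The final total is at most $e^{-3/2}<1/4$.

The two products in step 2 multiply to at least 1. If bag $i$ is misclassified, the product for $y_i$ is at least as large as the other, and so it is at least 1. The final weight of that bag is then at least its input weight. ■

**Theorem 9 (Larsen and Ritzert, 2022)** *Suppose that on every weighting of a realizable sample, a procedure returns a classifier with error at most $1/4$ from a fixed class of VC-dimension $v$. Then there is an algorithm that uses $m=O((v+\ln(1/\delta))/\epsilon)$ examples, calls the procedure $\mathrm{poly}(m)$ times, and has error at most $\epsilon$ with probability at least $1-\delta$.*

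**Theorem 10** *Let $\kappa<\infty$. There is an $(m,Q)$-learner with $Q=\kappa\cdot\mathrm{poly}(m)$ that has error at most $\epsilon$ with probability at least $1-\delta$ on every realizable distribution, where*
$$m=O\Big(\frac{\kappa d+\ln(1/\delta)}{\epsilon}\Big)\quad\text{if }\log|\mathcal H|\le d,$$
$$m=O\Big(\frac{\kappa d\log(2r\kappa)+\ln(1/\delta)}{\epsilon}\Big)\quad\text{if }\mathcal H\text{ has VC-dimension at most }d .$$

**Proof** In the first case Algorithm 1 has at most $|\mathcal H|^T$ possible outputs. In the second case Eq. (1) bounds their VC-dimension. Apply Lemma 8 and Theorem 9. ■

### 4.2 Agnostic MIL

**Theorem 11** *Let $W<\infty$ and let $\mathcal H$ have VC-dimension at most $d$. There is a learner that uses $O(W^2/\epsilon^2)$ oracle calls and $\mathrm{poly}(d,W,\log 2r,1/\epsilon,\log(2/\delta))$ bags, such that for every $D$, with probability at least $1-\delta$, its error is at most*
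$$\frac{W+1}{2}\,\ell^*(\mathcal H,D)+\epsilon .$$

**Proof** Take $f$ from Definition 3. Let $g_h(\bar x)=f(h(\bar x))/W\in[-1,1]$ and $\gamma=\epsilon/(3W)$. On a sample $S$ of size $m$, maintain a real-valued function $F$, initially zero, and define
$$w_i=\min\{1,e^{-y_iF(\bar x_i)}\},\qquad \Gamma(g)=\frac1m\sum_iw_iy_ig(\bar x_i).$$
In each round, use one oracle call to find $h$ maximizing $\Gamma(g_h)$. If $\Gamma(g)\ge\gamma$ for some $g\in\{g_h,-\mathrm{sign}\,F\}$, set $F\leftarrow F+\gamma g$. Otherwise return $\mathrm{sign}\,F$.

Let $\phi(t)=1-t$ for $t\le0$ and $\phi(t)=e^{-t}$ for $t>0$. The potential $\frac1m\sum_i\phi(y_iF(\bar x_i))$ is non-negative and starts at 1. Since $\phi'$ is 1-Lipschitz, each update lowers it by at least $\gamma^2/2$. So there are at most $2/\gamma^2$ updates.

At termination let $\bar w=\frac1m\sum_iw_i$. Misclassified bags have weight 1, hence
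$$2\ell(\mathrm{sign}\,F,S)-\bar w=\Gamma(-\mathrm{sign}\,F)<\gamma .$$
For every $h\in\mathcal H$ we have $y_if(h(\bar x_i))\ge1-(W+1)\mathbb 1[\bar h(\bar x_i)\ne y_i]$. Since $w_i\le1$,
$$\bar w-(W+1)\ell(\bar h,S)\le W\,\Gamma(g_h)\le2W\gamma .$$
Adding the two inequalities gives $\ell(\mathrm{sign}\,F,S)\le\frac{W+1}2\ell(\bar h,S)+\epsilon/2$.

By Eq. (1) with $T=\lceil2/\gamma^2\rceil$, a sample of the stated size makes the true error of the output at most its empirical error plus $\epsilon/4$. By Hoeffding's inequality, it also gives $\ell(\bar h,S)\le\ell^*(\mathcal H,D)+\epsilon/(4W)$ for a fixed nearly optimal $h$. ■

The proof used only $\Gamma(g_h)\le2\gamma$, and the absolute weights in each query sum to at most 1. An oracle that is optimal up to $\gamma$ times the total weight is therefore enough. Given the coefficients of $f$, the work between calls is polynomial.

## 5. Hiding a Hypothesis from the Oracle

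In this section hypotheses are $N\times r$ arrays, with one row for each bag. Given distributions $\mu_+,\mu_-$ on patterns and labels $\mathbf y\in\{\pm1\}^N$, let $M_{\mathbf y}$ be the distribution of an array whose rows are independent, with row $u$ drawn from $\mu_{y_u}$.

**Theorem 12** *Let $\mu_\pm$ and $\nu_\pm$ be distributions on $\{\pm1\}^r$ such that $\mu_y$ and $\nu_y$ have the same mean for each $y$, and $B(\nu_+,\nu_-)\ge1-\lambda$. Let $\rho\in(0,1/2]$, and assume that every atom of $\mu_\pm$ has mass at least $\rho$. For every $N\ge1$ there is a non-empty set $\mathcal G\subseteq\{\pm1\}^{N\times r}$ with*
$$\log|\mathcal G|\le C\big(\lambda N+\log^3(Nr/\rho)\big),$$
*such that for all $\mathbf y\in\{\pm1\}^N$ and all $w\in\mathbb R^{N\times r}$,*
$$\mathbb P_{Z\sim M_{\mathbf y}}\Big[\langle w,Z\rangle>\max_{g\in\mathcal G}\langle w,g\rangle\Big]<\rho .$$

One set $\mathcal G$ must serve all $2^N$ label vectors, at a cost of only $O(\lambda)$ bits for each label. We will sample it from a distribution $P_0$ that does not depend on $\mathbf y$. Given a halfspace that is likely under $M_{\mathbf y}$, we modify $P_0$ into a distribution $P$ whose mean lies in that halfspace. We then show that the modification is small, so that $P_0$ also reaches the halfspace with a probability that is not too small.

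Throughout the section let $L=\ln(48N^2r/\rho^2)$, and let
$$R(P\|P_0)=L\ln\mathbb E_P\big[(P/P_0)^{1/L}\big].$$
This is the Rényi divergence of order $1+1/L$. It is additive over independent components. Hölder's inequality gives, for every event $E$,
$$P_0(E)\ge P(E)^{L+1}e^{-R(P\|P_0)} . \tag{2}$$
The next two lemmas are standard in nature, and are proved in Appendix A.

**Lemma 13** *Let $S$ be a finite sum of independent discrete random variables, all of whose atoms have mass at least $\alpha$. Then $\mathbb P[S\ge\mathbb ES]\ge\alpha/12$.*

**Lemma 14** *If $\pi\le e^L\mu$ pointwise, then $\mathbb E_\pi[(\pi/\mu)^{1/L}]\le1+3\,\mathrm{KL}(\pi\|\mu)/L$. In particular, $R(\pi\|\mu)\le3\,\mathrm{KL}(\pi\|\mu)$.*

### 5.1 Grouping the Coordinates

For the rest of this section we write instance labels as 0 and 1, which does not affect the statement. Write the mean of coordinate $j$ under $\mu_y$ as $s_j+y\Delta_j$. After complementing some coordinates we may assume $s_j\le1/2$. Note that $|\Delta_j|\le s_j$. Coordinates with $s_j=0$ are zero in every array below.

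For $p\in\{1/2,1/4,\dots\}$ let $J_p=\{j\mid p/2<s_j\le p\}$, and call $p$ a *scale* if $J_p\neq\emptyset$. Every scale is at least $\rho/2$, so there are $O(L)$ scales. Let $\beta_p$ be the least integer power of two that is at least
$$\max\Big\{\frac pN,\ \max_{j\in J_p}\frac{\Delta_j^2}{p}\Big\}.$$
Then $\rho/(2N)\le\beta_p\le p$. The next lemma lets us treat the scales separately at the loss of only a constant factor.

**Lemma 15** $\sum_p\beta_p\le24\lambda+2/N$.

**Proof** Let $\nu=(\nu_++\nu_-)/2$, and let $\varphi=(\nu_+-\nu_-)/(2\nu)$ on the support of $\nu$. Then $\Delta_j=\mathbb E_\nu[\varphi(z)z_j]$, and
$$\mathbb E_\nu\varphi^2=\sum_z\frac{(\nu_+(z)-\nu_-(z))^2}{2(\nu_+(z)+\nu_-(z))}\le\sum_z\big(\sqrt{\nu_+(z)}-\sqrt{\nu_-(z)}\big)^2\le2\lambda .$$
For each scale choose $j(p)\in J_p$ with the largest $|\Delta_j|$, and let $f_p(z)=z_{j(p)}/\sqrt p$. We have $0\le\mathbb E_\nu[f_pf_{p'}]\le\min\{p,p'\}/\sqrt{pp'}$. Each row of the Gram matrix of these functions thus sums to at most $1+2\sum_{i\ge1}2^{-i/2}<6$, and its operator norm is at most 6. Therefore
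$$\sum_p\Delta_{j(p)}^2/p=\sum_p\big(\mathbb E_\nu[\varphi f_p]\big)^2\le12\lambda .$$
The lemma follows, since $\sum_pp\le1$ and rounding costs at most a factor of two. ■

### 5.2 The Reference Distribution

A *cell* is a pair $(u,p)$ of a row and a scale. Each cell holds a message, which determines real numbers $V_{uj}$ for $j\in J_p$. Within a cell we abbreviate $\beta=\beta_p$ and $t=\frac18\sqrt{p/\beta}$, and we let $\hat z$ denote the average of the patterns in the message. The kinds of messages are as follows.

- The *empty* message gives $V_{uj}=0$.
- A *shared* message holds a sign $\xi$ and $n=\lceil1200L/p\rceil$ patterns. It gives
$$V_{uj}=\frac{2\hat z_j-s_j+\xi t\Delta_j}{3p/2}.$$
- A *$(q,y)$-direct* message is defined for each power of two $q\in[2\beta,1]$ and each sign $y$. It holds $n=\lceil1200L/q\rceil$ patterns if $q<1$, and $n=1$ pattern if $q=1$. It gives $V_{uj}=\hat z_j/q$.

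Under $P_0$ the cells are independent. With probability $3p/2$ the message is shared, with a uniform sign and with patterns from $\mu=(\mu_++\mu_-)/2$. With probability $\beta^2/(8q)$ it is $(q,y)$-direct, with patterns from $\mu_y$. Otherwise it is empty. Here and below, the contents of a message are drawn independently given its kind.

The direct kinds have total probability at most $\beta/4$. Hence
$$P_0(\text{empty})\ge1-3p/2-\beta/4\ge1-7p/4\ge1/8 . \tag{3}$$

### 5.3 Moving the Mean into a Halfspace

Fix $\mathbf y$ and a set $A=\{Z\in\{0,1\}^{N\times r}\mid\langle w,Z\rangle>\theta\}$ with $M_{\mathbf y}(A)\ge\rho$.

We first remove very small atoms. Start with $A'=A$. While there are a row $u$ and a pattern $z$ with
$$0<M_{\mathbf y}(A'\cap\{Z_u=z\})<\rho^2/(2N),$$
delete from $A'$ all arrays with $Z_u=z$. There are at most $N/\rho$ such steps, so at the end $M_{\mathbf y}(A')\ge\rho/2$.

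Let $\pi$ be $M_{\mathbf y}$ conditioned on $A'$, let $\pi_u$ be its marginal on row $u$, and let $b$ be its mean. Then $\langle w,b\rangle>\theta$. Every atom of $\pi_u$ has mass at least $\rho^2/(2N)$, and $\pi_u\le(2/\rho)\mu_{y_u}$. Set $k_u=\mathrm{KL}(\pi_u\|\mu_{y_u})$. Since $M_{\mathbf y}$ is a product distribution,
$$\sum_uk_u\le\mathrm{KL}(\pi\|M_{\mathbf y})\le\ln(2/\rho)\le L . \tag{4}$$
The squared Hellinger distance is at most the KL divergence, so $\big(\sqrt{b_{uj}}-\sqrt{s_j+y_u\Delta_j}\big)^2\le k_u$. For $j\in J_p$ this gives
$$|b_{uj}-s_j-y_u\Delta_j|\le2\sqrt{2pk_u}+k_u,\qquad b_{uj}\le4p+2k_u . \tag{5}$$

We now define $P$, again with independent cells. Call a cell *light* if $k_u+\beta\le p/1024$, and *heavy* otherwise.

- In a light cell let $q=3p/2$. With probability $q$ the message is shared, its patterns come from $(\pi_u+\mu_{-y_u})/2$, and $\mathbb E\xi=y_u/t$. This is possible because $t\ge4$. Otherwise the message is empty.
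- In a heavy cell let $q$ be the least power of two that is at least $\min\{1,10^4(k_u+\beta)\}$. With probability $q$ the message is $(q,y_u)$-direct, and its patterns come from $\pi_u$. Otherwise it is empty.

Let $E$ be the event that $V\in[0,1]^{N\times r}$ and $\langle w,V\rangle>\theta$.

**Lemma 16** $P(E)\ge e^{-3L}$.

**Proof** First, $\mathbb E_PV=b$. This is immediate in a heavy cell. In a light cell,
$$\mathbb E_PV_{uj}=(b_{uj}+s_j-y_u\Delta_j)-s_j+y_u\Delta_j=b_{uj}.$$

Under $P$, all atoms of the kinds, the signs and the individual patterns have mass at least $\alpha=\rho^2/(4N)$. The expectation of $\langle w,V\rangle$ given the kinds is a sum of functions of the individual kinds. Given the kinds, $\langle w,V\rangle$ is a constant plus a sum of functions of the individual signs and patterns. Applying Lemma 13 at both stages gives
$$P\big[\langle w,V\rangle\ge\langle w,b\rangle\big]\ge(\alpha/12)^2\ge e^{-2L}.$$

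It remains to keep $V$ in the unit cube. By Bernstein's inequality, an average of at least $1200L/a$ independent bits, with a common mean at most $2a$, is within $a/8$ of its mean except with probability $2e^{-4L}$.

In a light cell with a non-empty message, the numerator of $V_{uj}$ equals
$$s_j+(b_{uj}-s_j-y_u\Delta_j)+2(\hat z_j-\mathbb E\hat z_j)+\xi t\Delta_j .$$
The second term has absolute value at most $p/8$ by Eq. (5), and in particular $\mathbb E\hat z_j\le2p$. The last term has absolute value at most $t\sqrt{\beta p}=p/8$. Taking $a=p$, the third has absolute value at most $p/4$ except with probability $2e^{-4L}$. The numerator then lies in $[0,3p/2]$, as required.

In a heavy cell with $q=1$ we always have $V_{uj}\in[0,1]$. If $q<1$, Eq. (5) gives $b_{uj}\le4098(k_u+\beta)\le q/2$. Taking $a=q$ shows that $\hat z_j\le q$ except with probability $2e^{-4L}$.

By a union bound, $P(E)\ge e^{-2L}-2Nre^{-4L}\ge e^{-3L}$. ■

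**Lemma 17** $R(P\|P_0)=O(\lambda N+L^3)$.

**Proof** We show that the cell $(u,p)$ contributes $O(Lk_u+\beta_p)$. The lemma then follows from Eq. (4) and Lemma 15, since there are $O(L)$ scales.

Let $K$ be the KL divergence between the distributions of the kind of the message under $P$ and $P_0$. Their likelihood ratio is at most $8/\beta^2\le e^L$. In a light cell the shared kind has the same probability under both, and Eq. (3) gives $K\le2\beta$. In a heavy cell, Eq. (3) gives
$$K\le q\ln(8q^2/\beta^2)+14p ,$$
where $p<1024(k_u+\beta)$ and $q\le2\cdot10^4(k_u+\beta)$. If $k_u\le\beta$, the logarithm is bounded and $K=O(\beta)$. If $k_u>\beta$, the logarithm is at most $L$ and $K=O(Lk_u)$.

Let $R'$ be the divergence $R$ between the contents of the message under $P$ and $P_0$, given the one non-empty kind that $P$ uses. By convexity, $\mathrm{KL}((\pi_u+\mu_{-y_u})/2\,\|\,\mu)\le k_u$. The KL divergence of the sign is at most $1/t^2=64\beta/p$. The likelihood ratio of each single pattern or sign is at most $e^L$. By Lemma 14 and additivity,
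$$R'\le3nk_u+192\beta/p\quad\text{in a light cell},\qquad R'\le3nk_u\quad\text{in a heavy cell}.$$
In every case $qn=O(L)$. Also $nk_u=O(L)$, since either $k_u\le q$, or $n=1$ and $k_u\le L$. Thus $R'=O(L)$ and $qR'=O(Lk_u+\beta)$.

Condition on the kind and apply Lemma 14 to it. For this cell we obtain
$$\mathbb E_P\big[(P/P_0)^{1/L}\big]\le1+\frac{3K}L+e\,q\big(e^{R'/L}-1\big)=1+\frac{O(Lk_u+\beta)}L ,$$
which is the claimed contribution. ■

**Proof** [of Theorem 12] Generate a Boolean array as follows. Draw $V$ from $P_0$. If $V$ is outside the unit cube, output the zero array. Otherwise output a uniformly chosen member of the set of arrays $\{\mathbb 1[V>\tau]\mid\tau\in[0,1)\}$. This set has at most $Nr+1$ members, and $V$ is a convex combination of them. On the event $E$, one of them therefore lies in $A$. By Eq. (2) and Lemmas 16 and 17, the output lies in $A$ with probability at least
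$$\zeta=\exp\big(-C(\lambda N+L^3)\big).$$

The distribution of the output does not depend on $\mathbf y$ or $A$. Halfspaces cut at most $2^{(Nr)^2+1}$ distinct subsets from $\{0,1\}^{N\times r}$ (Cover, 1965). Let $\mathcal G$ consist of $\lceil((Nr)^2+2)/\zeta\rceil$ independent outputs. By a union bound, with positive probability $\mathcal G$ meets every such subset that has measure at least $\rho$ under some $M_{\mathbf y}$. Fix such a $\mathcal G$. For any $w$, it misses the set $\{Z\mid\langle w,Z\rangle>\max_{g\in\mathcal G}\langle w,g\rangle\}$. That set thus has measure less than $\rho$ under every $M_{\mathbf y}$. ■

## 6. Lower Bounds for MIL

### 6.1 A Random Learning Problem

The instance space is $\mathcal X=\{0,1,2,\dots\}\times[r]$, and bag $u$ is $\bar x_u=((u,1),\dots,(u,r))$. Fix a pattern $z^\circ$. An $N\times r$ array defines a hypothesis that follows the array on bags $1,\dots,N$ and gives every other $\bar x_u$ the pattern $z^\circ$.

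Fix an $(m,Q)$-learner, a number $N\ge100$ and a probability $\omega\in(0,1]$. Suppose that we are given $\mu_\pm$ with at most $r+2$ atoms each, and $\nu_\pm$ with the same respective means and with affinity at least $1-\lambda$.

Mix the uniform distribution on the support of $\mu_y$, with weight $1/N$, into both $\mu_y$ and $\nu_y$. The means still match, the support of $\mu_y$ is unchanged, and the affinity is at least $1-\lambda-1/N$. Apply Theorem 12 to the mixed distributions with $\rho=1/(QN(r+2))$, and let $\mathcal G$ be the resulting set.

Draw $\mathbf y$ uniformly and then $Z\sim M_{\mathbf y}$, again using the mixed distributions. Let $\mathcal H=\mathcal G\cup\{Z\}$, so that
$$\log|\mathcal H|=O\big(\lambda N+\log^3(NrQ)\big). \tag{6}$$
With probability $\omega$, the distribution $D$ gives $(\bar x_u,y_u)$ for a uniform $u\in[N]$. Otherwise it gives $(\bar x_0,\psi(z^\circ))$. The oracle returns the first maximizer in $\mathcal G$, under a fixed order, unless $Z$ scores strictly higher. In that case it returns $Z$. This is an ERM oracle for $\mathcal H$.

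The *simulated run* of the learner uses the same sample and random bits as the real run, but it always receives the first maximizer in $\mathcal G$.

**Lemma 18** *The real and simulated runs coincide with probability at least $0.99$. Given the labeled sample and the learner's random bits, the simulated output errs independently with probability $1/2$ on each bag $u\in[N]$ that is absent from the sample.*

**Proof** The simulated run is determined by the labeled sample and the random bits. Given these, the labels of the absent bags are independent and uniform. This proves the second claim.

If we also condition on $\mathbf y$, the simulated queries are fixed, and $Z$ still has distribution $M_{\mathbf y}$. Instances outside the array add the same amount to the score of every hypothesis. By Theorem 12, the probability that $Z$ beats $\mathcal G$ on some simulated query is at most $Q\rho\le0.01$. If it does not, the two runs agree by induction on the calls. ■

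### 6.2 Realizable MIL

**Theorem 19** *Let $\psi$ be any bag function and let $\epsilon\in(0,1/8]$. For every $(m,Q)$-learner there are a class $\mathcal H$ with*
$$\log|\mathcal H|\le C\Big(\frac{\epsilon m}{\kappa(\psi)}+\log^3(2mrQ)\Big),$$
*an ERM oracle for $\mathcal H$, and a realizable distribution, on which the learner has error greater than $\epsilon$ with probability at least $0.9$.*

**Proof** Let $\nu_\pm$ attain the maximum in Definition 4. Their affinity is $B^*\ge(B^*)^2=1-1/\kappa$. By Carathéodory's theorem, the mean of $\nu_y$ is also the mean of a distribution $\mu_y$ on at most $r+1$ points of $\psi^{-1}(y)$. Use the construction above with
$$\lambda=1/\kappa,\qquad\omega=8\epsilon,\qquad N=100+\lceil800\epsilon m\rceil .$$
The hypothesis $Z$ realizes $D$, and Eq. (6) gives the bound on $|\mathcal H|$.

In expectation, at most $N/100$ of the examples come from bags $1,\dots,N$. So with probability at least $0.96$, at least $3N/4$ of these bags are absent from the sample. In that case, by Lemma 18 and Hoeffding's inequality, the simulated output errs on more than $N/8$ of them except with probability $e^{-N/8}$. Its error then exceeds $\omega/8=\epsilon$. The real run therefore fails with probability at least $0.9$. By averaging, the same holds for some fixed $\mathbf y$ and $Z$. ■

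The next corollary is immediate.

**Corollary 20** *Let $\epsilon\le1/8$. Suppose that an $(m,Q)$-learner has error at most $\epsilon$ with probability at least $1/2$ on every realizable problem with $\log|\mathcal H|\le d$. Then*
$$m\ge c\,\frac{\kappa(\psi)\,d}{\epsilon}\qquad\text{or}\qquad 2mrQ\ge2^{c\,d^{1/3}} .$$

The first alternative matches Theorem 10 for constant $\delta$. The corollary also applies to learners for all classes of VC-dimension at most $d$, since these include the classes with $\log|\mathcal H|\le d$.

For an illustration, take $d=\log^4r$, a constant $\epsilon$, and any $\psi$ that depends on all its inputs. With unlimited calls, a learner can list all the labelings of its sample by $\mathcal H$, and $O(\log^4r)$ bags suffice. With $\mathrm{poly}(r)$ calls it needs $\Omega(r\log^4r)$ bags.

**Corollary 21** *Let $\psi_r$ be a bag function on $r$ instances for each $r$. The following are equivalent.*

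1. *Realizable MIL with $\psi_r$ is learnable for all classes of VC-dimension at most $d$, with numbers of bags and oracle calls polynomial in $r$, $d$, $1/\epsilon$ and $1/\delta$.*
2. *The functions $\psi_r$ are linear threshold functions, and $W(\psi_r)$ is bounded by a polynomial in $r$.*

**Proof** Theorem 11 shows that (2) implies (1). Assume (1), and take $\epsilon=1/8$, $\delta=1/2$ and $d=d_0r$. Then $2mrQ$ is bounded by a fixed polynomial in $d$. For a large enough constant $d_0$, the second alternative of Corollary 20 fails for every $r$. Hence $\kappa(\psi_r)=O(m)$ is polynomially bounded. By Proposition 7, so is $W(\psi_r)$. ■

Theorems 10 and 19 also cover known structure in the labels within a bag. Suppose that the target is promised to produce only patterns from a given set, which contains patterns of both labels. Define $K_y$ using only those patterns, and choose $z^\circ$ among them. Both proofs then go through unchanged. For OR, the computation in Proposition 7 gives $\kappa=r/k$ if every positive bag has at least $k$ positive instances. A promise of at most one positive instance leaves $\kappa=r$.

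### 6.3 Agnostic MIL

**Theorem 22** *Let $W<\infty$, $\eta\in(0,1/(W+1)]$ and $\epsilon\in(0,1)$. For every $(m,Q)$-learner there are a class $\mathcal H$ with $\log|\mathcal H|\le C\log^3(2mrQ/\epsilon)$, an ERM oracle for $\mathcal H$, and a distribution $D$ with $\ell^*(\mathcal H,D)\le\eta+\epsilon$, such that with probability at least $0.9$ the learner has error at least*
$$\frac{W+1}2\,\eta-\epsilon .$$

**Proof** Take $\mu_\pm$ from Lemma 6. Their means are equal, so we may take $\nu_+=\nu_-=\mu_+$ and $\lambda=0$. Let $\omega=(W+1)\eta$ and $N=\lceil100m/\epsilon^2\rceil$. Eq. (6) gives the bound on $|\mathcal H|$.

The events $\psi(Z_u)\ne y_u$ are independent, and each has probability at most $1/(W+1)+1/N$. By Hoeffding's inequality, except with probability $e^{-50}$, they occur in at most a fraction $1/(W+1)+\epsilon$ of the rows. Then $\ell^*(\mathcal H,D)\le\eta+\epsilon$.

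At least $N-m$ bags are absent from the sample. By Lemma 18 and Hoeffding's inequality, except with probability $e^{-50}$, the simulated output errs on at least $(N-m)/2-\epsilon N/2\ge(1/2-\epsilon)N$ bags. Its error is then at least $\omega/2-\epsilon$.

With probability at least $0.9$, both events hold and the two runs coincide. Averaging gives a fixed $\mathbf y$ and $Z$ with the stated properties. ■

If $m$ and $Q$ are polynomial in $d$, this class has $\log|\mathcal H|\le d$ for all large $d$. The factor in Theorem 11 is therefore optimal at every noise level up to $1/(W+1)$. At that level an efficient learner cannot guarantee a constant advantage over guessing. For classical MIL the critical noise level is exactly $1/(2r)$.

## 7. Conclusions

We have determined how much of MIL can be obtained from an optimization oracle for single instances, under arbitrary distributions over bags. For every Boolean bag function:

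- Efficient learning is possible exactly when the bag function is a linear threshold function of polynomial weight.
- The efficient sample complexity for finite classes is $\Theta(\kappa\log|\mathcal H|/\epsilon)$, once $\log|\mathcal H|$ exceeds a poly-logarithmic term. The same holds with the VC-dimension in place of $\log|\mathcal H|$, up to a factor $\log(2r\kappa)$.
- The best efficient approximation factor for arbitrary labels is $(W+1)/2$.

These results concern learners that work for any hypothesis class. An algorithm that uses the structure of a particular class may do better. It remains open whether standard cryptographic assumptions yield an explicit class with polynomial-time ERM for which MIL with the parity of two instances is hard. Another question is whether oracles for bags of a fixed size $s$ correspond in the same way to polynomial threshold functions of degree $s$.

## Appendix A. Proofs of Lemmas 13 and 14

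**Proof** [of Lemma 13] Center the summands, and assume $\mathbb ES^2>0$, since otherwise there is nothing to prove. Each summand $X$ satisfies $X^2\le\mathbb EX^2/\alpha$, so $\mathbb EX^4\le(\mathbb EX^2)^2/\alpha$. Expanding $S^4$ and using independence gives $\mathbb ES^4\le(3/\alpha)(\mathbb ES^2)^2$. By Hölder's inequality,
$$(\mathbb E|S|)^2\ge\frac{(\mathbb ES^2)^3}{\mathbb ES^4}\ge\frac\alpha3\,\mathbb ES^2 .$$
Since $\mathbb ES=0$, the Cauchy–Schwarz inequality gives
$$(\mathbb E|S|)^2=4\big(\mathbb E[S\,\mathbb 1[S>0]]\big)^2\le4\,\mathbb ES^2\cdot\mathbb P[S>0].$$
Combining the two bounds proves the lemma. ■

**Proof** [of Lemma 14] Let $t=\ln(\pi/\mu)\le L$, and define $\Phi(t)=te^t-e^t+1=\int_0^txe^x\,dx$, with $\Phi(-\infty)=1$. Then $\mathrm{KL}(\pi\|\mu)=\mathbb E_\pi t=\mathbb E_\mu\Phi(t)$.

For $t\le0$ we have $\Phi(t)\ge t^2e^t/2$. For $0\le t\le L$, the derivative of $t^2e^t$ is $(t+2)\Phi'(t)$. In both cases $t^2e^t\le(L+2)\Phi(t)$. Since $L\ge2$, it follows that
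$$\mathbb E_\pi t^2=\mathbb E_\mu[t^2e^t]\le2L\cdot\mathrm{KL}(\pi\|\mu).$$
Finally, $e^x\le1+x+x^2$ for $x\le1$, so
$$\mathbb E_\pi e^{t/L}\le1+\frac{\mathbb E_\pi t}L+\frac{\mathbb E_\pi t^2}{L^2}\le1+\frac{3\,\mathrm{KL}(\pi\|\mu)}L .$$
The bound on $R$ follows from $\ln(1+x)\le x$. ■
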